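# Spatial Lag Model with Time-lagged Effects: A Short Proof of Asymptotic Normality and the Oracle Property under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the limit theory of Lam and Qian for a dynamic spatial lag model with $N$ units and $T$ periods. Their profile least square estimator solves a fixed number of instrumental variable equations. Its rate, its asymptotic normality and the oracle property of its adaptive lasso version then follow from one variance bound and one central limit theorem. The assumptions printed by Lam and Qian contradict each other and have to be corrected. We assume a stable model, fourth moments, summable functional dependence, well-conditioned errors, and instruments of strength $N^a$ that satisfy a rank condition. When $N^{3-2a}=o(T)$, we recover their limit laws for the spatial coefficients and obtain a corrected one for the regression coefficients. For $0<a<1$, Gaussian examples show that this growth condition is sharp and that neither the rank condition nor the covariance correction can be omitted.

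*Key words:* Spatial weight matrix; Instrumental variables; Many moment conditions; Adaptive lasso; Functional dependence.

*JEL classification:* C31; C33.

## 1 Introduction

A spatial lag model needs a spatial weight matrix, and there are usually several candidates. Lam and Souza (2020) estimate a linear combination of them from panel data. Lam and Qian (n.d.), hereafter LQ, allow a different combination at each time lag. Their main results are a convergence rate (their Theorem 1), asymptotic normality for the regression and spatial coefficients (Theorems 2 and 3), and an oracle property (Theorem 4). The proofs use a Nagaev-type inequality, seven high-probability events and a long term-by-term expansion. Cen et al. (2024) extend this approach to varying coefficients. We know of no shorter earlier treatment.

Our proof rests on three observations. First, the two stages of the estimator form one square linear system, whose instruments are bounded linear transforms of the original ones. Second, the Cauchy–Schwarz inequality bounds the asymptotic variance from below, so no eigenvalue assumption on the covariance of the instruments is needed. Third, conditionally on the errors, the score is close to an $m$-dependent sum with $m$ not depending on $N$. The only limit theorem we cite is the Berry–Esseen bound for such sums.

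Several ingredients are classical. Reading first order conditions as exactly identified equations goes back to Hansen (1982), and our variance bound is the projection argument of Wu (2005). Conditioning on one of two independent processes follows Hannan (1973); for $m$-dependent approximation, see Klicnarová et al. (2015). The selection argument is that of Zou (2006) and Zhao and Yu (2006). The bias that limits the growth of $N$ is the many-moment bias of Han and Phillips (2006) and Newey and Windmeijer (2009).

Our statements are not identical to those of LQ. As printed, their theorems hold vacuously, because no model satisfies the assumptions (Proposition 1). With the impossible clauses amended in the natural way, all four theorems are false (Proposition 2). We therefore prove corrected versions. The conclusions of their Theorems 3 and 4 are obtained unchanged, that of Theorem 1 with a better rate, and that of Theorem 2 with a different covariance matrix. For this we need a stronger growth condition than theirs. We also assume a stability property and a rank bound which they use, but which do not follow from their other conditions.

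Section 2 recalls the estimators, Section 3 states the results, and Section 4 shows why the corrections are needed. The Appendix contains the proofs, which use no result of LQ.

## 2 Methodology

### 2.1 The Model

The observations $y_t\in\mathbb R^N$ satisfy
$$
y_t=\mu+\sum_{j=0}^pW_jy_{t-j}+X_t\beta+\epsilon_t,\qquad W_j=\sum_{i=1}^M\delta_{ji}W_{0i},\qquad t=1,\dots,T.
$$
The matrices $W_{0i}$ are known. The covariates $X_t$ and the instruments $B_t$ are observed $N\times K$ matrices. Let $Z_t$ have the $d=M(p+1)$ columns $W_{0i}y_{t-j}$. With $D_t=(Z_t,X_t)$ and $\theta=(\delta^\top,\beta^\top)^\top$,
$$
y_t=\mu+D_t\theta+\epsilon_t. \tag{2.1}
$$

Throughout, $N,T\to\infty$ with $K,M,p,\theta$ fixed, and $c,C$ are positive constants not depending on $N$ or $T$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. A bar denotes an average over $t=1,\dots,T$.

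### 2.2 Profile least square estimation

Put $\gamma=K^{-1}1_K$. For a process $U_t$ with $N$ rows, define
$$
\widehat{\mathcal A}(U)=\frac1T\sum_{t=1}^T(B_t-\bar B)^\top U_t,\qquad
\widehat{\mathcal C}(U)=\frac1T\sum_{t=1}^TU_t\otimes(B_t-\bar B)\gamma .
$$
For $z\in\mathbb R^d$ let
$$
\beta(z)=\widehat{\mathcal A}(X)^{-1}\widehat{\mathcal A}(y-Zz),\qquad
\ell(z)=\big\|\widehat{\mathcal C}\big(y-Zz-X\beta(z)\big)\big\|^2. \tag{2.2}
$$
The estimators are $\widehat\delta=\operatorname{argmin}\ell$ and $\widehat\beta=\beta(\widehat\delta)$. These are (2.5) and (2.6) of LQ: their $\boldsymbol B^{vT}\boldsymbol X$ is the square matrix $T\widehat{\mathcal A}(X)$, and their $\boldsymbol B^Ty$ is $T^{1/2}N^{-a/2}\widehat{\mathcal C}(y)$, with $a$ as in A4 below. The vector inside the norm in (2.2) is affine in $z$ with slope $-\widehat G$, where
$$
\widehat G=\widehat{\mathcal C}(Z)-\widehat{\mathcal C}(X)\widehat R,\qquad \widehat R=\widehat{\mathcal A}(X)^{-1}\widehat{\mathcal A}(Z).
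$$

### 2.3 Selection of spatial weight matrices

In this notation, the adaptive lasso estimator (2.7) of LQ is
$$
\widetilde\delta=\operatorname*{argmin}_z\Big\{\frac{\ell(z)}{2N^a}+\gamma_T\sum_{l=1}^d\frac{|z_l|}{|\widehat\delta_l|}\Big\}, \tag{2.3}
$$
where $\gamma_T$ is a tuning parameter and $z_l$ is forced to be zero if $\widehat\delta_l=0$.

## 3 Theoretical Properties

Let $e_t=(e_{x,t},e_{b,t},e_{\epsilon,t})$ be i.i.d., with $\{e_{b,t}\}$ independent of $\{e_{\epsilon,t}\}$. A scalar process is *causal* if $u_t=f(\dots,e_{t-1},e_t)$, where $f$ may depend on $N$. Let $u_t'$ be its value when $e_0$ is replaced by an independent copy. Following Wu (2005), set
$$
\Theta_m(u)=\sum_{t\ge m}\|u_t-u_t'\|_{L^4}.
$$
A matrix process is *regular* if every entry $u$ is causal with $\|u_0\|_{L^4}+\Theta_0(u)\le C$. This expression is a norm and is unchanged by taking lags. Hence linear combinations of lagged entries remain regular if their coefficients have bounded absolute sum.

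The estimators are unchanged when a constant matrix is subtracted from $B_t$. We therefore take $\mathbb EB_t=0$, and read all population quantities, including those of LQ, with $B_t$ centred at its mean. Define
$$
\mathcal A(U)=\mathbb E(B_t^\top U_t),\qquad \mathcal C(U)=\mathbb E(U_t\otimes B_t\gamma),
$$
$$
R=\mathcal A(X)^{-1}\mathcal A(Z),\qquad G=\mathcal C(Z)-\mathcal C(X)R,\qquad \Omega=N^{-1-a}G^\top G .
$$
The matrix $G$ is $\boldsymbol H_{10}-\boldsymbol H_{20}$ in LQ. Write $x_t=\operatorname{vec}X_t$ and $b_t=\operatorname{vec}B_t$.

### 3.1 Main assumptions

**A1.** The processes $X_t,B_t,\epsilon_t$ are centred and regular. The process $B_t$ depends only on $\{e_{b,s}\}$, and $\epsilon_t$ only on $\{e_{\epsilon,s}\}$. Every entry $u$ of $B_t$ has $\Theta_m(u)\le\rho_m$, where $\rho_m\to0$ does not depend on $N$.

**A2.** We have $\|W_{0i}\|_\infty\le C$ and $y_t=\sum_{h\ge0}\Psi_h(\mu+X_{t-h}\beta+\epsilon_{t-h})$, for nonrandom $\Psi_h$ with $\sum_h\|\Psi_h\|_\infty\le C$.

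**A3.** For every $k$, the covariance matrix of $(\epsilon_1^\top,\dots,\epsilon_k^\top)^\top$ has its eigenvalues in $[c,C]$. Also $\|v^\top\epsilon_0\|_{L^4}\le C\|v\|$ for all $v\in\mathbb R^N$.

**A4.** For some $a\in[0,1]$ and all $h\ge0$, $\|\mathbb E(x_{t-h}b_t^\top)\|_\infty\le CN^a$.

**A5.** The smallest singular value of $\mathcal A(X)$ is at least $cN$, and $\lambda_{\min}(\Omega)\ge c$.

The labels M1–M4 and R1–R7 below refer to LQ. Assumption A1 weakens M2 and M3, since it needs neither exponential tails nor a polynomial rate of decay.

Assumption A2 is the stationarity that M1 is meant to secure. By a Neumann series, the stationary solution satisfies it if $\|W_{0i}\|_\infty\le1$ and $\sum_{j\ge0}\sum_i|\delta_{ji}|<1$. The two separate inequalities in M1 do not suffice: $\delta_{01}=\delta_{11}=0.6$ is explosive if $W_{01}$ has an eigenvalue near one.

The first half of A3 follows from the part of R5 concerning the errors, where we read "domination" as
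$$
\sum_{\tau\ne0}\|\mathbb E\epsilon_0\epsilon_\tau^\top\|_{\rm op}\le\lambda_{\min}(\operatorname{var}\epsilon_0)-c .
$$
The second half then follows from R2 and the inequality $\|\sum_j\eta_j\|_{L^4}^2\le C\sum_j\|\eta_j\|_{L^4}^2$ for martingale differences (Burkholder, 1973).

Assumption A4 is one of the two sum bounds in R4, taken lag by lag. The first half of A5 is in R3. The second half is the rank bound (7.20) used by LQ. Proposition 2 shows that it has to be assumed.

### 3.2 Identification of the model

The maps $\mathcal A,\mathcal C$ and their sample versions annihilate constants, so we may take $\mu=0$. By A1 and A2, $D_t$ is then centred and regular. Thus $\|\mathcal A(Z)\|\le CN$ and $\|R\|\le C$.

Let $U_t$ be a column of $D_t$ or of $Z_t-X_tR$. The vector $\mathcal C(U)$ lists the entries of the $N\times N$ matrix $\mathbb E\{U_t(B_t\gamma)^\top\}$. These entries are bounded. The absolute row sums are at most $CN^a$ by A2 and A4, because the errors are independent of the instruments. Consequently
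$$
\|\mathcal C(D)\|^2+\|G\|^2\le CN^{1+a}. \tag{3.1}
$$

Let $G_l$ be the $N\times N$ matrix that corresponds in this way to column $l$ of $G$. Define the instruments
$$
Q_t=\big(N^{-a}G_1B_t\gamma,\ \dots,\ N^{-a}G_dB_t\gamma,\ B_t\big),
\qquad\text{so that}\qquad
Q_t^\top v=\begin{pmatrix}N^{-a}G^\top(v\otimes B_t\gamma)\\ B_t^\top v\end{pmatrix}. \tag{3.2}
$$
Each column of $Q_t$ equals $Fb_t$ for a nonrandom $F$ with $\|F\|_\infty\le C$. Hence $Q_t$ is regular, and the square matrix
$$
J=\frac1N\mathbb E(Q_t^\top D_t)=
\begin{pmatrix}N^{-1-a}G^\top\mathcal C(Z)&N^{-1-a}G^\top\mathcal C(X)\\ N^{-1}\mathcal A(Z)&N^{-1}\mathcal A(X)\end{pmatrix}
$$
is bounded. The Schur complement of its lower right block is $\Omega$, so A5 gives $\|J^{-1}\|\le C$. In particular, $\theta=(NJ)^{-1}\mathbb E(Q_t^\top y_t)$ is identified.

### 3.3 Main results

Put $\psi_t=(NJ)^{-1}Q_t^\top\epsilon_t$. Solving by blocks gives its two components,
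$$
\psi_t^\delta=(G^\top G)^{-1}G^\top\xi_t,\qquad
\psi_t^\beta=\mathcal A(X)^{-1}B_t^\top\epsilon_t-R\psi_t^\delta, \tag{3.3}
$$
where $\xi_t=\epsilon_t\otimes B_t\gamma-\mathcal C(X)\mathcal A(X)^{-1}B_t^\top\epsilon_t$.

Write $\operatorname{lrv}(f_t)=\sum_{\tau\in\mathbb Z}\operatorname{cov}(f_0,f_\tau)$. Let $H=\{l:\delta_l\ne0\}$, and let $G_H$ consist of the columns of $G$ indexed by $H$. The three covariance matrices of LQ are
$$
\Sigma_1=\operatorname{lrv}\big(\mathcal A(X)^{-1}B_t^\top\epsilon_t\big),\qquad
\Sigma_2=\operatorname{lrv}(\psi_t^\delta),\qquad
\Sigma_3=\operatorname{lrv}\big((G_H^\top G_H)^{-1}G_H^\top\xi_t\big).
$$
We also need $\Sigma=\operatorname{lrv}(\psi_t)$ and $\Sigma_\beta=\operatorname{lrv}(\psi_t^\beta)$.

**Theorem 1.** *Assume A1–A5 and $\kappa:=N^{1-a}/T\to0$. Then the eigenvalues of $N\Sigma$ lie in $[c,C]$, and*
$$
\widehat\theta-\theta=\bar\psi+O_P(\kappa),\qquad \bar\psi=O_P\big((NT)^{-1/2}\big).
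$$

We have $\kappa=o((NT)^{-1/2})$ exactly when
$$
N^{3-2a}=o(T). \tag{3.4}
$$
The rate is then $(NT)^{-1/2}$. This removes the factor $N^{1/(2w)}\log^{1/2}(T\vee N)$ from Theorem 1 of LQ, where $w>2$ is their moment index.

**Theorem 2.** *Assume A1–A5 and (3.4). Let $\Pi$ be a nonrandom $k\times(d+K)$ matrix of fixed rank $k$, possibly depending on $N$. Then*
$$
T^{1/2}(\Pi\Sigma\Pi^\top)^{-1/2}\Pi(\widehat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,I_k).
$$
*In particular,*
$$
T^{1/2}\Sigma_2^{-1/2}(\widehat\delta-\delta)\xrightarrow{\mathcal D}\mathcal N(0,I_d),\qquad
T^{1/2}\Sigma_\beta^{-1/2}(\widehat\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,I_K).
$$

The limit for $\widehat\delta$ is the conclusion of Theorem 3 of LQ. By (3.3), $\Sigma_1=(R,I_K)\Sigma(R,I_K)^\top$. So $\Sigma_1$ may replace $\Sigma_\beta$, as in their Theorem 2, when $R\to0$. In general $\Sigma_1$ omits the effect of estimating $\delta$.

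**Theorem 3.** *(Oracle property) Assume A1–A5 and (3.4). Let $T\gamma_T\to\infty$ and $\gamma_T=o((N/T)^{1/2})$. Then, with probability tending to one, $\operatorname{sign}(\widetilde\delta_H)=\operatorname{sign}(\delta_H)$ and $\widetilde\delta_{H^c}=0$. Moreover,*
$$
T^{1/2}\Sigma_3^{-1/2}(\widetilde\delta_H-\delta_H)\xrightarrow{\mathcal D}\mathcal N(0,I_{|H|}).
$$

This is the conclusion of Theorem 4 of LQ. Their choice $\gamma_T\asymp T^{-1/2}\log^{1/2}(T\vee N)$ in R6 is covered, since R7 forces $\log(T\vee N)=o(N)$.

## 4 Necessity of the Corrections

### 4.1 The printed assumptions

**Proposition 1.** *No sequence of models with $N\to\infty$ satisfies both R2 and R5. Hence Theorems 1–4 of LQ, read literally, hold vacuously.*

*Proof.* By R2, the covariance matrix of a column of $B_t$ has a bounded diagonal, and so a bounded smallest eigenvalue. By R5, this eigenvalue is at least $cN^b$ with $b>0$. □

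Similarly, $\mathcal C(X)$ has $N^2K$ bounded entries, so for $a>0$ its singular values cannot have the order $N^{1+a}$ required by R4.

By the *amended list* we mean all the assumptions of LQ, with these two clauses applied instead to the nonzero eigenvalues in R5 and the squared singular values in R4. With $b=a\in(0,1)$ and $T\asymp N^r$, the growth conditions in this list hold whenever $r>2-2a$ and $w$ is large.

### 4.2 Gaussian examples

Fix $0<a<1$. Take $p=0$, $M=K=1$, $\mu=0$, $\beta=1$ and $\delta=1/2$. Divide the units into an even number of groups of even size $n\asymp N^a$. Let $X_t=B_t=x_t$ be constant within groups, with independent standard normal values across groups and time. Independently, let the $\epsilon_t$ be i.i.d. $\mathcal N(0,I_N)$.

Let $W=W_{01}$ be the permutation matrix of a pairing of the units. In **Design I** every unit is paired outside its own group. In **Design II** exactly four units are. The strict bound $\|W_{01}\|_1<1$ in R1 is met by rescaling $(W,\delta)$ to $(3W/4,2/3)$, which changes no standardized statistic.

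**Proposition 2.** *The following cases satisfy the amended list, with $\gamma_T$ as in R6.*

*(i) In Design I with $T\asymp N^3$, A1–A5 and (3.4) hold, but $T^{1/2}\Sigma_1^{-1/2}(\widehat\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,5/4)$.*

*(ii) In Design I with $T\asymp N^{5/2-2a}$, A1–A5 hold, but $T^{1/2}\Sigma_2^{-1/2}(\widehat\delta-\delta)$ and $T^{1/2}\Sigma_3^{-1/2}(\widetilde\delta-\delta)$ have exact order $N^{1/4}$ in probability.*

*(iii) In Design II with $T\asymp N^{7/2-2a}$, all hypotheses of Theorem 2 hold except the lower bound on $\Omega$, but $T^{1/2}\Sigma_2^{-1/2}(\widehat\delta-\delta)$ has exact order $N^{1/4}$ in probability.*

*Furthermore, in Design I with $\kappa\to0$, the limit for $\widehat\delta$ in Theorem 2 holds if and only if (3.4) does.*

Under the amended list, case (i) contradicts Theorem 2 of LQ. Case (ii) contradicts their Theorems 3 and 4, and also their Theorem 1 because $1/(2w)<1/4$.

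## References

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42.

Cen, Z., Chen, Y., and Lam, C. (2024). Inference on dynamic spatial autoregressive models with change point detection. arXiv:2411.18773.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability*, 32(3A):1985–2028.

Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. *Econometrica*, 74(1):147–192.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26:157–170.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50(4):1029–1054.

Klicnarová, J., Volný, D., and Wang, Y. (2015). Limit theorems for weighted Bernoulli random fields under Hannan's condition. arXiv:1504.01419.

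Lam, C. and Qian, C. (n.d.). Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics*, 38(3):693–710.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77(3):687–719.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40):14150–14154.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101(476):1418–1429.

## 5 Appendix

### 5.1 Technical lemmas

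We use Theorem 2.6 of Chen and Shao (2004) in the following form. If $\zeta_1,\dots,\zeta_T$ are centred and $m$-dependent with finite third moments, and their sum has variance one, then
$$
\sup_z\Big|P\Big(\sum_t\zeta_t\le z\Big)-\Phi(z)\Big|\le75(10m+1)^2\sum_t\mathbb E|\zeta_t|^3. \tag{5.1}
$$

**Lemma 1.** *Let $u_t,v_t$ be causal with finite fourth moments and finite $\Theta_0$. Then $\sum_\tau|\operatorname{cov}(u_0,v_\tau)|\le\Theta_0(u)\Theta_0(v)$, and for every $k$,*
$$
\Big\|\sum_{t=1}^k(u_tv_t-\mathbb Eu_0v_0)\Big\|_{L^2}\le k^{1/2}\big\{\|u_0\|_{L^4}\Theta_0(v)+\|v_0\|_{L^4}\Theta_0(u)\big\}.
$$

*Proof.* Let $\mathcal P_s=\mathbb E(\cdot\mid e_j,\,j\le s)-\mathbb E(\cdot\mid e_j,\,j<s)$. A square integrable causal process $f_t$ satisfies
$$
f_t-\mathbb Ef_t=\sum_{h\ge0}\mathcal P_{t-h}f_t,\qquad \mathcal P_0f_h=\mathbb E(f_h-f_h'\mid e_j,\,j\le0).
$$
Hence $\|\mathcal P_{t-h}f_t\|_{L^2}\le\|f_h-f_h'\|_{L^2}$. The first claim follows from $\operatorname{cov}(u_0,v_\tau)=\sum_s\mathbb E(\mathcal P_su_0\,\mathcal P_sv_\tau)$. For fixed $h$ the variables $\mathcal P_{t-h}f_t$ are orthogonal, so
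$$
\Big\|\sum_{t=1}^k(f_t-\mathbb Ef_t)\Big\|_{L^2}\le k^{1/2}\sum_{h\ge0}\|f_h-f_h'\|_{L^2}.
$$
Take $f=uv$ and apply Hölder's inequality to $uv-u'v'=u(v-v')+(u-u')v'$. □

For a square integrable stationary process $q_t\in\mathbb R^N$ independent of the errors, put
$$
S(q)=(NT)^{-1/2}\sum_{t=1}^Tq_t^\top\epsilon_t,\qquad \sigma^2(q)=N^{-1}\operatorname{lrv}(q_t^\top\epsilon_t).
$$
The series defining $\sigma^2(q)$ converges absolutely, since the error autocovariances are summable by Lemma 1. Thus $\sigma(q)$ is the limit of $\|S(q)\|_{L^2}$ as $T\to\infty$ with $N$ fixed, and is a seminorm in $q$. Conditioning on $q$ and using A3 gives
$$
\frac cN\,\mathbb E\|q_0\|^2\ \le\ \mathbb ES(q)^2,\ \sigma^2(q)\ \le\ \frac CN\,\mathbb E\|q_0\|^2. \tag{5.2}
$$

**Lemma 2.** *Assume A1, A3 and $N=o(T)$. Let $q_t=Fb_t$, where $F$ is nonrandom, $\|F\|_\infty\le C$ and $\sigma(q)\ge c$. Then $S(q)/\sigma(q)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

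*Proof.* Let $q_t^m=\mathbb E(q_t\mid e_{b,t-m},\dots,e_{b,t})$. The increment $q_h^h-q_h^{h-1}$ equals $\mathbb E(q_h-q_h'\mid e_{b,0},\dots,e_{b,h})$. By stationarity and summation over $h>m$, each entry of $q_t-q_t^m$ therefore has $L^2$ norm at most $C\rho_m$. By (5.2),
$$
\|S(q)-S(q^m)\|_{L^2}+|\sigma(q)-\sigma(q^m)|\le C\rho_m .
$$
This bound is uniform in $N$ and $T$. It thus suffices to prove the lemma for $q^m$, for every fixed $m$ large enough that $\sigma(q^m)\ge c/2$.

Given the errors, the variables $\zeta_t=N^{-1/2}\epsilon_t^\top q_t^m$ are centred and $m$-dependent, and $S(q^m)$ has variance
$$
V=\frac1{NT}\sum_{|s-t|\le m}\epsilon_s^\top\,\mathbb E(q_s^mq_t^{m\top})\,\epsilon_t .
$$
For nonrandom $u\in\mathbb R^N$, A1 gives $\Theta_0(u^\top\epsilon)\le CN^{1/2}\|u\|$, and A3 gives $\|u^\top\epsilon_0\|_{L^4}\le C\|u\|$. By Lemma 1, for $0\le\tau\le m$ the variable
$$
\frac1T\sum_{t=\tau+1}^T(u^\top\epsilon_{t-\tau})(v^\top\epsilon_t)
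$$
has standard deviation at most $C(N/T)^{1/2}\|u\|\|v\|$. Integrate $(u,v)$ against the law of $(q_0^m,q_\tau^m)$, under which $\|u\|\|v\|$ has mean at most $CN$. Minkowski's inequality yields
$$
\|V-\mathbb EV\|_{L^2}\le C(m+1)(N/T)^{1/2}\to0 .
$$

Conditioning on the instruments, A3 gives $\mathbb E\zeta_t^4\le CN^{-2}\mathbb E\|q_t^m\|^4\le C$. The autocovariances of $\zeta_t$ are therefore bounded, and they vanish beyond lag $m$. So $\mathbb EV=\sigma^2(q^m)+O(T^{-1})$, and $V/\sigma^2(q^m)\to1$ in probability. Applying (5.1) conditionally on the errors,
$$
\sup_z\big|P\{S(q^m)\le zV^{1/2}\mid\epsilon\}-\Phi(z)\big|
\le\frac{75(10m+1)^2}{(TV)^{3/2}}\sum_t\mathbb E(|\zeta_t|^3\mid\epsilon)=O_P(T^{-1/2}).
$$
Bounded convergence and Slutsky's lemma finish the proof. □

### 5.2 Proof of theorems

**Proof of Theorem 1.** *The linear term.* For a unit vector $\alpha\in\mathbb R^{d+K}$, put $q_t=Q_tJ^{-\top}\alpha$. Then $q_t=Fb_t$ with $\|F\|_\infty\le C$, and
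$$
S(q)=(NT)^{1/2}\alpha^\top\bar\psi,\qquad \sigma^2(q)=N\alpha^\top\Sigma\alpha. \tag{5.3}
$$
Regularity gives $\mathbb E\|q_0\|^2\le CN$. Since $\mathbb E(D_0^\top q_0)=N\alpha$, the Cauchy–Schwarz inequality gives
$$
N^2\le\mathbb E\|D_0\|^2\,\mathbb E\|q_0\|^2\le CN\,\mathbb E\|q_0\|^2 .
$$
Thus $\mathbb E\|q_0\|^2\asymp N$, and (5.2) proves the claims about $\Sigma$ and $\bar\psi$.

*Sample moments.* Let $U_t$ be centred and regular, with $N$ rows and a fixed number of columns. Lemma 1, applied entry by entry, gives $\|\bar U\|=O_P((N/T)^{1/2})$ and
$$
\|\widehat{\mathcal A}(U)-\mathcal A(U)\|+\|\widehat{\mathcal C}(U)-\mathcal C(U)\|=O_P(NT^{-1/2}). \tag{5.4}
$$
Indeed, the terms containing $\bar B$ are $O_P(N/T)$. Apart from these, the first difference sums $O(N)$ errors of $L^2$ size $O(T^{-1/2})$, and the second has $O(N^2)$ such errors as its entries. By the first half of A5 and $\|\mathcal C(X)\|\le CN$,
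$$
\|\widehat R-R\|=O_P(T^{-1/2}),\qquad \|\widehat G-G\|=O_P(NT^{-1/2}). \tag{5.5}
$$
With (3.1), this gives $\widehat\Omega:=N^{-1-a}\widehat G^\top\widehat G=\Omega+O_P(\kappa^{1/2})$. The estimators are therefore well defined with probability tending to one.

*The linear system.* Define
$$
\Lambda(U)=\begin{pmatrix}N^{-1-a}\widehat G^\top\widehat{\mathcal C}(U)\\ N^{-1}\widehat{\mathcal A}(U)\end{pmatrix}.
$$
The first order condition for $\widehat\delta$ and the definition of $\widehat\beta$ say that $\Lambda(y-D\widehat\theta)=0$. By (2.1),
$$
\Lambda(D)(\widehat\theta-\theta)=\Lambda(\epsilon).
$$
By (3.2),
$$
\Lambda(U)=\frac1{NT}\sum_{t=1}^TQ_t^\top U_t-\frac{\bar Q^\top\bar U}N+\begin{pmatrix}N^{-1-a}(\widehat G-G)^\top\widehat{\mathcal C}(U)\\0\end{pmatrix}.
$$
The middle term is $O_P(T^{-1})$, and $T^{-1}\le\kappa$.

For $U=\epsilon$, the first term is $J\bar\psi$. The last is $O_P(\kappa)$ by (5.4) and (5.5), because $\mathcal C(\epsilon)=0$. For $U=D$, the first term is $J+O_P(T^{-1/2})$ by Lemma 1. The last is $O_P(\kappa^{1/2})$ by (3.1), (5.4) and (5.5). Hence
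$$
\widehat\theta-\theta=\{J+O_P(\kappa^{1/2})\}^{-1}\{J\bar\psi+O_P(\kappa)\}=\bar\psi+O_P(\kappa),
$$
where we used $\|J^{-1}\|\le C$ and $(NT)^{-1/2}\le\kappa^{1/2}$. □

**Proof of Theorem 2.** Condition (3.4) gives $N=o(T)$ and $\kappa=o((NT)^{-1/2})$. By Theorem 1, (5.3) and Lemma 2,
$$
\frac{T^{1/2}\alpha^\top(\widehat\theta-\theta)}{(\alpha^\top\Sigma\alpha)^{1/2}}=\frac{S(q)}{\sigma(q)}+o_P(1)\xrightarrow{\mathcal D}\mathcal N(0,1)
$$
for every sequence of unit vectors $\alpha$. For a fixed unit $v\in\mathbb R^k$, take $\alpha$ in the direction of $\Pi^\top(\Pi\Sigma\Pi^\top)^{-1/2}v$ and apply the Cramér–Wold device. □

**Proof of Theorem 3.** Put $s=(NT)^{-1/2}$ and $\eta=\gamma_T/N$. The conditions on $\gamma_T$ say that $s^2=o(\eta)$ and $\eta=o(s)$. After division by $N$, the criterion in (2.3) is, up to an additive constant,
$$
\tfrac12(z-\widehat\delta)^\top\widehat\Omega(z-\widehat\delta)+\eta\sum_l|z_l|/|\widehat\delta_l| .
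$$
It is strictly convex with probability tending to one.

Let $g=(\operatorname{sign}(\delta_l)/|\widehat\delta_l|)_{l\in H}$, which is $O_P(1)$. Writing $\widehat\Omega_{H\cdot}$ for the rows indexed by $H$, define $z$ by
$$
z_{H^c}=0,\qquad z_H=\delta_H+\widehat\Omega_{HH}^{-1}\{\widehat\Omega_{H\cdot}(\widehat\delta-\delta)-\eta g\}.
$$
By Theorem 1, $z-\delta=O_P(s)$, so $z_H$ has the signs of $\delta_H$ with probability tending to one. Moreover,
$$
\widehat\Omega_{H\cdot}(z-\widehat\delta)=-\eta g,\qquad
|\widehat\delta_l|\,\big|\widehat\Omega_{l\cdot}(z-\widehat\delta)\big|=O_P(s^2)=o_P(\eta)\quad(l\notin H).
$$
So $z$ satisfies the subgradient conditions for a minimum, and $\widetilde\delta=z$, with probability tending to one. This proves sign consistency and gives
$$
\widetilde\delta_H-\delta_H=\Pi(\widehat\theta-\theta)+o_P(s),\qquad \Pi=(\Omega_{HH}^{-1}\Omega_{H\cdot},\ 0).
$$
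By (3.3), $\Pi\psi_t=(G_H^\top G_H)^{-1}G_H^\top\xi_t$, so $\Pi\Sigma\Pi^\top=\Sigma_3$. Since $\Pi$ contains an identity block, $\lambda_{\min}(\Sigma_3)\ge c/N$, and the $o_P(s)$ term is negligible after standardization. Theorem 2 completes the proof. □

### 5.3 Proof of Proposition 2

Identify $u\otimes v$ with $uv^\top$, and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Let $\Gamma=\operatorname{var}(x_t)$, so that $\Gamma x_t=nx_t$, $\Gamma^2=n\Gamma$ and $\operatorname{tr}\Gamma=N$. The fraction of units paired within their group is $\pi=N^{-1}\operatorname{tr}(W\Gamma)$.

*Population quantities.* Since $W^2=I$, we have $Z_t=L(x_t+\epsilon_t)$ with $L=(4W+2I)/3$. Therefore
$$
\mathcal A(X)=N,\quad \mathcal C(X)=\Gamma,\quad R=\frac{4\pi+2}3,\quad G=L_0\Gamma,\quad\text{where } L_0=L-RI=\tfrac43(W-\pi I).
$$
Put $\nu=\operatorname{tr}(L_0^2\Gamma)=\frac{16}9N(1-\pi^2)$. As $\operatorname{tr}(L_0\Gamma)=0$, we get $\langle G,\Gamma\rangle=0$, $\|G\|^2=n\nu$ and $\psi_t^\delta=\epsilon_t^\top L_0x_t/\nu$. It follows that
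$$
\Sigma_2=\Sigma_3=1/\nu,\qquad \Sigma_1=1/N,\qquad \Sigma_\beta=1/N+R^2/\nu .
$$
In Design I, $\nu=16N/9$. In Design II, $\nu\to128/9$. So the lower bound on $\Omega$ holds in the first design and fails in the second.

Condition M4 asks that the smallest squared singular value of $(\mathcal C(Z),\mathcal C(X))=(G+R\Gamma,\Gamma)$ be at least $cN^a$. This holds in both designs, because $R$ is bounded and $G,\Gamma$ are orthogonal with squared norms $n\nu$ and $nN$. The growth conditions were noted in Section 4.1. The remaining assumptions are immediate, since the data are Gaussian and independent over time, and all row sums and nonzero eigenvalues of $\Gamma$ equal $n$.

In Design I, $\Sigma_\beta=5/(4N)$. Theorem 2 then proves (i).

*The bias.* Suppose $N^2/T=o(n\nu)$. This holds in (ii) and (iii), and in Design I it is equivalent to $\kappa\to0$. The bounds (5.4) and (5.5) did not use the lower bound on $\Omega$, so $\|\widehat G\|^2=n\nu(1+o_P(1))$. With $\Xi=\widehat{\mathcal C}(\epsilon)$ and $\widehat\Gamma=\widehat{\mathcal C}(X)$, (2.2) gives
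$$
\|\widehat G\|^2(\widehat\delta-\delta)=\langle\widehat G,\Xi\rangle-\langle\widehat G,\widehat\Gamma\rangle\frac{\operatorname{tr}\Xi}{\operatorname{tr}\widehat\Gamma}, \tag{5.6}
$$
where
$$
\widehat G=G+L\Xi+L_0(\widehat\Gamma-\Gamma)-(\widehat R-R)\widehat\Gamma. \tag{5.7}
$$

Given $\{x_t\}$, the rows of $\Xi$ are independent $\mathcal N(0,\widehat\Gamma/T)$, and $\|\widehat\Gamma\|\le\operatorname{tr}\widehat\Gamma=N(1+o_P(1))$. Hence $\operatorname{tr}\Xi=O_P((N/T)^{1/2})$, and $\langle F,\Xi\rangle=O_P(\|F\|(N/T)^{1/2})$ for any matrix $F$ determined by $\{x_t\}$. Also $\langle\widehat G,\widehat\Gamma\rangle=O_P(N^2T^{-1/2})$, because $\langle G,\Gamma\rangle=0$. The last term of (5.6), and the contributions of the last two terms of (5.7), are therefore $O_P(N^{3/2}/T)$.

Two terms remain. The first, $\langle G,\Xi\rangle$, is conditionally centred normal with variance
$$
\frac{n^2}{T^2}\sum_t\|L_0(x_t-\bar x)\|^2=\frac{n^2\nu}T(1+o_P(1)),
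$$
since $\|L_0x_t\|^2$ has mean $\nu$ and variance at most $2\nu^2$. The second, $\langle L\Xi,\Xi\rangle$, has conditional mean
$$
\operatorname{tr}L\,\operatorname{tr}\widehat\Gamma/T=(2/3+o_P(1))N^2/T
$$
and conditional variance $2\|L\|^2\|\widehat\Gamma\|^2/T^2=O_P(N^3/T^2)$. Consequently, for a standard normal variable $\chi_T$,
$$
T^{1/2}\Sigma_2^{-1/2}(\widehat\delta-\delta)=(1+o_P(1))\chi_T+\Big(\frac23+o_P(1)\Big)\frac{N^2}{n(T\nu)^{1/2}} .
$$

The shift has order $(N^{3-2a}/T)^{1/2}$ in Design I and $(N^{4-2a}/T)^{1/2}$ in Design II. This proves every claim about $\widehat\delta$. Finally, in (ii) we have $\widehat\delta\to1/2$ in probability and $d=1$, so the subgradient condition gives
$$
|\widetilde\delta-\widehat\delta|\le\frac{\gamma_T}{N\widehat\Omega\,|\widehat\delta|}=o_P\big((NT)^{-1/2}\big).
$$
The claim about $\widetilde\delta$ follows. □
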